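# Learning weighted multi-tier Strictly Local languages from noisy positive data

Claude

*Autonomous unpublished manuscript*

## Abstract

Phonotactic constraints hold on several tiers at once, interact with local constraints, and have exceptions. Weighted multi-tier grammars model all three facts. We give an algorithm that learns the distribution of any such grammar, with a fixed number of tiers of fixed width, from noisy positive examples. It is told neither the tiers nor the weights. With no assumption on the weights or on how the tiers overlap, it runs in time quasi-polynomial in the alphabet size and the word length. It runs in polynomial time when all constraints are soft, and also when an arbitrary local grammar is combined with nested TSL$_2$ tiers.

## 1 Introduction

We introduce the Multi-Tier Distribution Inference Algorithm (MTDIA), a learner for grammars that constrain several unknown tiers at once. A *tier* is a subset of the alphabet. A Tier-based Strictly $k$-Local (TSL$_k$) grammar restricts the sequences of length $k$ that remain when symbols off the tier are erased (Heinz et al., 2011).

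Jardine and Heinz (2016) showed how to infer one tier, together with its permitted 2-factors, from positive data. They named three obstacles to using their algorithm on natural language. Corpora contain exceptions, local constraints remove the evidence the algorithm needs, and one language may use several tiers.

We address all three. The target is a grammar with $m$ unknown tiers and nonnegative weights on the factors of each tier. The learner sees noisy random words of length $\ell$ over $n$ symbols, and must approximate the noise-free distribution in total variation. Enumerating the tiers takes $2^{mn}$ steps, and tabulating the words takes $n^\ell$. For a fixed number of tiers of fixed width, we prove that MTDIA needs:

- quasi-polynomial time for every grammar;
- polynomial time for a local grammar combined with nested tiers of width 2, whatever the weights;
- polynomial time for arbitrary tiers, if the weights and their reciprocals are polynomially bounded.

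As far as we know, these are the first such guarantees for unknown tiers. They rest on a structural theorem. Any bounded function of a prefix can be replaced by a polynomial of low degree and controlled coefficients, with no change in its correlation with the rest of the word.

Earlier work on tiers falls into two groups. In grammatical inference, the single-tier result was extended to all $k$ (Jardine and McMullin, 2017) and to online learning (Lambert, 2021). McMullin et al. (2019) learn a subclass of the intersections of TSL$_2$ languages, and Swanson (2025) learns all of them. These guarantees require noise-free data containing a characteristic sample. We show that such samples must be exponential in $n$ once a local grammar is intersected with one arbitrary tier. In statistical phonology, Hayes and Wilson (2008) fit weights on given tiers. Goldsmith and Riggle (2012) and Gouskova and Gallagher (2020) induce tiers by methods that are evaluated empirically.

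General results on probabilistic automata do not settle the problem. Learning them is at least as hard as learning noisy parities (Kearns et al., 1994). The standard algorithms assume distinguishable states (Ron et al., 1998; Clark and Thollard, 2004) or lower bounds on singular values (Hsu et al., 2012), and tier grammars need satisfy neither. Liu and Moitra (2025) avoid such assumptions by using queries.

Several of our tools have precedents. Low-degree polynomials were used for constant-depth circuits under the uniform distribution by Linial et al. (1993) and Braverman (2010). Our distribution is unknown and need not mix. Our induction on rank resembles the induction on ideals in Simon (1990). The idea of solving one linear program along a whole prefix comes from the query learner of Golowich et al. (2025). Bases with bounded coefficients are central in Liu and Moitra (2025), and our last step is state merging in the style of Carrasco and Oncina (1994).

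§2 gives the linguistic background and §3 fixes the learning model. §4 defines the grammars and proves three negative results that explain this choice of model. §5 proves the structural theorem and analyses MTDIA. §6 lists what remains open, and §7 concludes.

## 2 Linguistic motivation

In Latin, the suffix of *nav-alis* appears as *-aris* after a stem containing *l*, as in *milit-aris*, unless an *r* intervenes, as in *flor-alis*. This is a ban on *ll* on the tier $\{l,r\}$. The algorithm of Jardine and Heinz (2016) removes a symbol from its conjectured tier only after seeing it tier-adjacent to every symbol of that tier. Syllable structure rules out many of these adjacencies, so the required evidence may never arrive.

Languages also combine tiers. Yaka has both vowel harmony and nasal consonant harmony (Hyman, 1995; 1998). Counting the whole alphabet as the tier of local constraints, it needs three tiers, and these necessarily overlap.

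Finally, many constraints are tendencies. Maximum entropy grammars express this by multiplying a word's weight by a penalty for each violation (Hayes and Wilson, 2008). Goldsmith and Riggle (2012) model Finnish with a product of local and vowel-tier weights. The grammars below have this form, with weight zero allowed for inviolable constraints.

## 3 Preliminaries

The alphabet $\Sigma$ has $n\ge2$ symbols, and words have length $\ell\ge2$. Write $\Sigma_{\rtimes\ltimes}$ for $\Sigma$ together with two boundary symbols. For $T\subseteq\Sigma$, the map $E_T$ erases all symbols outside $T\cup\{\rtimes,\ltimes\}$.

We use real functions on strings of a fixed length, and call such a function *bounded* if its values lie in $[-1,1]$. The indicator of a string $x$ is $1_x$, and $\mathbf 1$ is the constant function 1. We write
$$(f\otimes g)(xy)=f(x)g(y),\qquad \langle f,g\rangle=\sum_x f(x)g(x),\qquad \|f\|_1=\sum_x|f(x)|.$$
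A weighted average over a set of total weight zero is taken to be 0.

### 3.1 Distributions and learning

**Definition 1 (Noisy examples).** Let $P$ be a distribution on $\Sigma^\ell$, and let $\eta,\eta'\in[0,1)$ be known constants. With probability $\eta'$, a *noisy example* is a uniformly random string in $\Sigma^\ell$. Otherwise it is drawn from $P$, and then each of its symbols is independently replaced, with probability $\eta$, by a uniformly random symbol.

**Definition 2 (Learning).** An algorithm *learns* $P$ if, given $\varepsilon,\delta\in(0,1)$ and independent noisy examples, it returns with probability at least $1-\delta$ a probabilistic finite automaton whose distribution $Q$ satisfies $\frac12\|P-Q\|_1\le\varepsilon$.

This is the model of Kearns et al. (1994), with random noise in the spirit of Angluin and Laird (1988). The automaton may be nondeterministic. Data with several word lengths can be handled one length at a time.

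## 4 Weighted multi-tier grammars

### 4.1 The grammars

**Definition 3.** A *weighted multi-tier grammar* $G$ is a list of triples $\langle T_j,k_j,W_j\rangle$, $1\le j\le m$. Here $T_j\subseteq\Sigma$ is a tier, $k_j\ge2$ is its *width*, and $W_j:(T_j\cup\{\rtimes,\ltimes\})^{k_j}\to[0,\infty)$ has value 1 on $\rtimes^{k_j}$ and $\ltimes^{k_j}$. The *depth* of $G$ is $d=\sum_j(k_j-1)$.

For $x\in\Sigma_{\rtimes\ltimes}^*$, let $\omega(x)$ be the product of $W_j(u)$ over all $j$ and all occurrences of a factor $u$ of length $k_j$ in $E_{T_j}(x)$. The distribution of $G$ is
$$P_G(w)\ \propto\ \omega(\rtimes^d\,w\,\ltimes^d),\qquad w\in\Sigma^\ell,$$
where we assume that some word has positive weight.

With weights in $\{0,1\}$, we obtain the uniform distribution on the words of length $\ell$ in an intersection of $m$ TSL languages. The tier $\Sigma$ gives a Strictly Local (SL) grammar or, with weights, a Markov source.

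Throughout, put
$$S=(n+1)^d,\qquad N=4\ell S^3,\qquad H=1+\lceil\log_2\ell\rceil .$$

### 4.2 Types and ranks

Let $\mathrm{pre}(x)$ be the tuple whose $j$-th entry is the first $k_j-1$ symbols of $E_{T_j}(x)$, or all of them if there are fewer. Define $\mathrm{suf}(x)$ in the same way from the last symbols. The *state* of $x$ is $\mathrm{suf}(x)$, its *type* is $(\mathrm{pre}(x),\mathrm{suf}(x))$, and its *rank* is
$$\mathrm{rank}(x)=\sum_j\min\{k_j-1,\ |E_{T_j}(x)|\}\ \le\ d.$$
A state or a type determines the rank. Strings in $\Sigma^*$ have at most $S$ states and at most $S^2$ types.

**Lemma 1.** *For all $x,y\in\Sigma_{\rtimes\ltimes}^*$:*

1. *The state of $xy$ is determined by the states of $x$ and $y$, and likewise for types.*
2. *$\omega(xy)=\omega(x)\,\xi(\mathrm{suf}(x),\mathrm{pre}(y))\,\omega(y)$ for a function $\xi\ge0$ depending only on $G$.*
3. *$\mathrm{rank}(xy)$ is at least $\mathrm{rank}(x)$ and $\mathrm{rank}(y)$. If it equals $\mathrm{rank}(y)$, then $\mathrm{suf}(xy)=\mathrm{suf}(y)$. If it equals $\mathrm{rank}(x)$, then $\mathrm{pre}(xy)=\mathrm{pre}(x)$.*

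*Proof.* Item 1 holds on each tier separately. For item 2, a tier factor that meets both $x$ and $y$ lies inside the concatenation of the corresponding entries of $\mathrm{suf}(x)$ and $\mathrm{pre}(y)$. For item 3, each entry of $\mathrm{suf}(y)$ is a suffix of the corresponding entry of $\mathrm{suf}(xy)$, and the rank is the total length of the entries. The argument for $\mathrm{pre}$ is symmetric. □

### 4.3 Three obstacles

The following propositions explain why we use random data, why the data come from the grammar, and why the output is an automaton.

A *characteristic sample* for a language $L$ is a subset of $L$ such that the learner identifies $L$ from every finite subset of $L$ that contains it (de la Higuera, 1997).

**Proposition 1.** *Let $n$ be even. If a learner has a characteristic sample for every intersection of an SL$_2$ language with a TSL$_2$ language, then one of these samples has $2^{n/2}$ words.*

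*Proof.* Let $h=n/2$ and $L=\{a_1,b_1\}\cdots\{a_h,b_h\}$, which is SL$_2$. For $w\in L$, take the tier of symbols absent from $w$ and forbid $\rtimes\ltimes$ on it. Intersecting with $L$ gives $L-\{w\}$. If the characteristic sample of $L$ omitted $w$, the input $L-\{w\}$ would contain the characteristic samples of both languages, which is impossible. □

**Proposition 2.** *If TSL$_2$ languages with one forbidden factor are PAC learnable from labelled examples under arbitrary distributions, in time polynomial in $n$ and $\ell$, then DNF formulas are PAC learnable in polynomial time.*

*Proof.* By complementation it suffices to learn a CNF formula $C_1\wedge\dots\wedge C_h$ in $v$ variables. Use symbols $a$, $b$ and $(i,y)$, for $i\le h$ and $y$ a literal. Encode an assignment with true literals $y_1,\dots,y_v$ as the concatenation over $i$ of the strings $a(i,y_1)\cdots(i,y_v)b$. The assignment satisfies the formula exactly when its encoding avoids $ab$ on the tier $\{a,b\}\cup\{(i,y):y\in C_i\}$. □

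Learning DNF is believed to be hard (Daniely and Shalev-Shwartz, 2016).

**Proposition 3.** *Consider grammars with three tiers of width 2, one of them $\Sigma$. Suppose that they can be learned from noise-free examples in polynomial (respectively, quasi-polynomial) time by an algorithm that outputs a grammar of this same form. Then graph 3-colouring has a randomized polynomial (respectively, quasi-polynomial) algorithm.*

*Proof.* Take a graph with $h$ edges and no isolated vertices. The symbols are the vertices and $a_e^0,a_e^1,b_e^0,b_e^1$ for each edge $e$. Let $P$ be supported on the words $a_e^i\,z\,b_{e'}^{j}$ with $z\in e\cap e'$. Each has weight 1, except that $a_e^1zb_e^1$ has weight 2 for one endpoint $z$ of $e$ and weight 4 for the other. We can sample from $P$ efficiently.

Suppose that the graph is properly coloured by the three nonempty subsets of $\{1,2\}$. Let $T_j$ omit just the vertices whose colour contains $j$. The tier $\Sigma$ enforces the support of $P$. Distinct nonzero vectors in $\{0,1\}^2$ are linearly independent, so we can choose $\log W_1(a_e^1b_e^1)$ and $\log W_2(a_e^1b_e^1)$ to produce the weights 2 and 4. All other weights on $T_1,T_2$ are 1. Thus $P$ has the required form.

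Run the learner with $\varepsilon=1/(3200h^2)$. Its output $Q$ matches each nonzero probability to within 1%. Hence
$$\frac{Q(a_e^0zb_e^0)\,Q(a_e^1zb_e^1)}{Q(a_e^0zb_e^1)\,Q(a_e^1zb_e^0)}$$
is within 5% of 2 at one endpoint of $e$, and within 5% of 4 at the other. A tier containing $z$ cancels from this ratio. A tier omitting $z$ contributes a factor independent of $z$. So the set of tiers omitting $z$ is nonempty, and it differs at the two ends of every edge. This is a 3-colouring. □

## 5 Algorithm

§5.1 defines the statistics that MTDIA collects. §5.2 and §5.3 prove that they suffice. §5.4 gives the algorithm and §5.5 proves it correct.

### 5.1 Patterns

A *pattern* on $\Sigma^h$ prescribes the symbols at some positions, and is identified with the indicator of the strings that match it. Its *degree* is the number of prescribed positions. A *polynomial* $p$ is a formal real combination of patterns. Its degree is the largest degree of these patterns, and its *norm* $\|p\|$ is the sum of the absolute values of its coefficients. Thus $|p(x)|\le\|p\|$. We say that $p$ has *order* $r$ if its degree is at most $r$ and $\|p\|\le N^r$.

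For a distribution $P$ on $\Sigma^\ell$ and a function $f$ on $\Sigma^t$, define
$$P_f(y)=\sum_{x\in\Sigma^t}f(x)P(xy),\qquad y\in\Sigma^{\ell-t}.$$
Write $P_x$ for $P_{1_x}$, write $P(x)$ for the probability of the prefix $x$, and put $P(\cdot\mid x)=P_x/P(x)$. Let $V_t$ be the span of the functions $P_x$ with $|x|=t$.

If $P=P_G$, then by Lemma 1, $P(\cdot\mid x)$ depends only on the length and the state of $x$. Hence $\dim V_t\le S$.

**Definition 4.** $P$ is *$r$-visible* if the following hold for all $0\le t\le\ell$.

- (a) For every bounded $f$ on $\Sigma^t$, some polynomial $p$ of order $r$ has $P_p=P_f$.
- (b) For every bounded $g$ on $\Sigma^{\ell-t}$, some polynomial $p$ of order $r$ has $\langle v,p\rangle=\langle v,g\rangle$ for all $v\in V_t$.

Condition (b) is condition (a) for the reversed distribution. Taking $g=\operatorname{sign}v$ in (b) gives
$$\|v\|_1\le N^r\max_{\psi}|\langle v,\psi\rangle|\qquad(v\in V_t),\tag{1}$$
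where $\psi$ ranges over patterns of degree at most $r$.

**Example 1.** Take two tiers $\Sigma$ and $T$ of width 2. Let $f$ indicate that the last symbol of $T$ in a prefix is $a$, at position $i$. This event involves every later position of the prefix. The pattern "$a$ at $i$" overcounts it, because it also admits prefixes whose next symbol of $T$ is some $b$ at a position $j>i$. However, what follows $b$ is independent of what precedes it. The excess therefore has the same effect on the future as a fraction of the pattern "$b$ at $j$". Subtracting these fractions gives a polynomial $p$ of degree 1 with $P_p=P_f$.

With several tiers, there may be no symbol that cuts the past off from the future. A stretch that does so can be arbitrarily long, and recognizing it requires knowing the tiers. This is the main difficulty.

### 5.2 Terminology

Functions on $\Sigma^h$ are extended by zero to $\Sigma_{\rtimes\ltimes}^h$. For two functions on strings of the same length, write $f\equiv_\rho g$ if
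$$\sum_{x\text{ of type }\tau}\omega(x)\,(f(x)-g(x))=0$$
for every type $\tau$ of rank at most $\rho$. Write $f\approx_\rho g$ if this holds with states in place of types. Both relations respect linear combinations and ignore strings of rank above $\rho$. The first implies the second.

A *context* is a nonnegative function $\kappa$ on the strings of some fixed length over $\Sigma_{\rtimes\ltimes}$. On $\Sigma^h$, let $1_\tau$ indicate type $\tau$ and let $\chi_\rho$ indicate rank $\rho$.

**Lemma 2.**

1. *If $f\equiv_\rho f'$, then $f\otimes g\equiv_\rho f'\otimes g$ and $g\otimes f\equiv_\rho g\otimes f'$. If $f\approx_\rho f'$, then $f\otimes g\approx_\rho f'\otimes g$.*
2. *If $\kappa$ is supported on one type, of rank $\rho$, then $\kappa\otimes f\approx_\rho\kappa\otimes f'$ implies $\kappa\otimes f\equiv_\rho\kappa\otimes f'$.*
3. *For $f$ on $\Sigma^{h_1}\Sigma^{h_2}$, let $f_\tau(x_1)$ be the $\omega(x_2)$-weighted average of $f(x_1x_2)$ over the $x_2$ of type $\tau$. Then $f\equiv_\rho\sum_{\mathrm{rank}(\tau)\le\rho}f_\tau\otimes1_\tau$.*

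*Proof.* For item 1, consider the sum of $\omega(xy)(f-f')(x)g(y)$ over the $xy$ of a given type of rank at most $\rho$. Fix $y$ and group the $x$ by type. By Lemma 1, only whole types of rank at most $\rho$ occur, and on each of them $\omega(xy)$ is a constant multiple of $\omega(x)$. So each group sums to zero. The same argument applies to $g\otimes f$. It applies to $\approx_\rho$ because $\xi$ depends only on the state of $x$.

For item 2, all strings of rank at most $\rho$ in the support of $\kappa\otimes(f-f')$ have the same $\mathrm{pre}$, by Lemma 1(3). Their states therefore determine their types.

For item 3, we have $f(x_1\,\cdot)\equiv_\rho\sum_{\mathrm{rank}(\tau)\le\rho} f_\tau(x_1)1_\tau$ for each $x_1$. Multiply on the left by $1_{x_1}$, using item 1, and sum over $x_1$. □

The induction uses a two-sided statement and a one-sided statement. In both, $h$ ranges over $0,\dots,\ell$.

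- $\mathrm{Two}(\rho,D)$: for every bounded $f$ on $\Sigma^h$, some polynomial $p$ of order $D$ has $f\equiv_\rho p$.
- $\mathrm{One}(\rho,R)$: for every context $\kappa$ and every bounded $f$ on $\Sigma^h$, some polynomial $p$ of order $R$ has $\kappa\otimes f\approx_\rho\kappa\otimes p$.

All strings of rank 0 have the same type, so an average serves as $p$ and $\mathrm{Two}(0,0)$ holds. Reversing all strings gives a grammar with the same tiers and preserves $\mathrm{Two}$. Each lemma therefore has a mirror image.

### 5.3 Replacing tiers by patterns

In Lemmas 3–6, let $1\le\rho\le d$ and **assume $\mathrm{Two}(\rho-1,D)$**. For each length and each type $\tau$ of rank below $\rho$, fix a polynomial $g_\tau\equiv_{\rho-1}1_\tau$ of order $D$. Then
$$1_\tau\equiv_\rho g_\tau-g_\tau\chi_\rho,\tag{2}$$
because both sides vanish on strings of rank $\rho$.

**Lemma 3.** *Every bounded $f$ on $\Sigma^{h_1}\Sigma^{h_2}$, with $h_1+h_2\le\ell$, satisfies*
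$$f\equiv_\rho\sum_{\mathrm{rank}(\tau)<\rho}f_\tau\otimes g_\tau+F,$$
*where each $f_\tau$ is bounded, $|F|\le2S^2N^D$, and $F(x_1x_2)=0$ unless $\mathrm{rank}(x_2)=\rho$.*

*Proof.* Apply Lemma 2(3), then (2) and Lemma 2(1), and put
$$F=\sum_{\mathrm{rank}(\tau)=\rho}f_\tau\otimes1_\tau-\sum_{\mathrm{rank}(\tau)<\rho}f_\tau\otimes(g_\tau\chi_\rho).\qquad\square$$

The error $F$ can be large. However, wherever it matters, the right half alone determines the state, so the left half can be averaged away. Each term then needs a recursive call on only one half.

**Lemma 4.** *$\mathrm{One}(\rho,R)$ holds with $R=H(D+1)$.*

*Proof.* We show by induction on $h\ge1$, for all contexts at once, that order $1+\lceil\log_2h\rceil(D+1)$ suffices. For $h\le1$, a bounded function is itself a polynomial of order 1.

For $h\ge2$, apply Lemma 3 to halves of length at most $\lceil h/2\rceil$. Let $R_0$ be the inductive bound for such halves. There are polynomials $p_\tau$ of order $R_0$ with $\kappa\otimes f_\tau\approx_\rho\kappa\otimes p_\tau$. By Lemma 2(1),
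$$\kappa\otimes f_\tau\otimes g_\tau\approx_\rho\kappa\otimes p_\tau\otimes g_\tau .$$

It remains to treat $F$. For a state $\beta$ of rank at most $\rho$, let $A_\beta$ be the set of triples $(u,x_1,x_2)$ with $\mathrm{rank}(x_2)=\rho$ and $\mathrm{suf}(ux_1x_2)=\beta$. By Lemma 1(3), every such triple has $\mathrm{suf}(x_2)=\beta$. Let $\theta_\beta$ be the average of $F(x_1x_2)$ over $A_\beta$, with the nonnegative weights $\kappa(u)\omega(ux_1x_2)$. Define $F'(x_2)=\theta_{\mathrm{suf}(x_2)}$ if $\mathrm{rank}(x_2)=\rho$, and $F'(x_2)=0$ otherwise. Then $|F'|\le2S^2N^D$ and
$$\kappa\otimes F\approx_\rho\kappa\otimes\mathbf 1\otimes F'.$$

Apply the inductive hypothesis to $F'/(2S^2N^D)$ in the context $\kappa\otimes\mathbf 1$, obtaining $p'$ of order $R_0$. The polynomial
$$p=\sum_\tau p_\tau\otimes g_\tau+2S^2N^D\,(\mathbf 1\otimes p')$$
satisfies $\kappa\otimes f\approx_\rho\kappa\otimes p$. Its degree is at most $R_0+D$ and its norm is at most $3S^2N^{R_0+D}$. So it has order $R_0+D+1$. □

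**Lemma 5.** *$\mathrm{Two}(\rho,D')$ holds with $D'+1=3H^2(D+1)$.*

*Proof.* Let $R=H(D+1)$. We show by induction on $h\ge1$ that order $1+3R\lceil\log_2h\rceil$ suffices. This is at most $3HR-1=D'$. Lengths $h\le1$ are handled as before.

For $h\ge2$, let $D_0$ be the inductive bound for the halves. The mirror images of Lemma 3 and Lemma 2(3) give
$$f\equiv_\rho\sum_{\mathrm{rank}(\tau)<\rho}g_\tau\otimes f_\tau+2S^2N^D\sum_{\mathrm{rank}(\tau)=\rho}1_\tau\otimes F_\tau$$
with all $f_\tau$ and $F_\tau$ bounded.

In the first sum, replace each $f_\tau$ by an equivalent polynomial of order $D_0$. In the second, Lemma 4 in the context $1_\tau$ gives $p_\tau$ of order $R$ with $1_\tau\otimes F_\tau\approx_\rho1_\tau\otimes p_\tau$. Lemma 2(2) strengthens this to $\equiv_\rho$. Now replace $1_\tau$ by an equivalent polynomial of order $D_0$, using Lemma 2(1).

The result has degree at most $D_0+R$ and norm at most $3S^4N^{D+R+D_0}\le N^{D_0+R+D+2}$. Since $D+2\le2R$, it has order $D_0+3R$. □

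The logarithmic losses disappear when rank has short witnesses. Call $\rho$ *local* if every string in $\Sigma^*$ of rank $\rho$ has a factor of rank $\rho$ and length at most $d$.

**Lemma 6.** *If $\rho$ is local, then $\mathrm{One}(\rho,D+d+1)$ and $\mathrm{Two}(\rho,3D+3d+2)$ hold.*

*Proof.* A *pivot* is a string over $\Sigma$ of rank $\rho$ and length at most $d$. There are at most $S$ pivots. Let $\chi$ indicate that a string contains a pivot. On strings of rank at most $\rho$ we have $\chi=\chi_\rho$, so (2) holds with $\chi$.

The *first* pivot of a string is the shortest among the occurrences that end earliest. The event that it is $a$, at a given place, has the form $\varphi\otimes1_a\otimes\mathbf 1$ with $\varphi$ an indicator. Define the *last* pivot symmetrically. No pivot lies wholly to its right.

*One-sided statement.* Split a bounded $f$ according to the last pivot and its place, with one more part for strings without pivots. In each part, apply Lemma 2(3) to the segment after the pivot, or to the whole string if there is no pivot. This segment never has rank $\rho$. So $f$ is $\equiv_\rho$ to a sum of at most $(\ell S+1)S^2$ terms of the forms
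$$\theta\,1_\tau\qquad\text{and}\qquad\varphi\otimes1_a\otimes1_\tau,$$
where $|\theta|\le1$, $\varphi$ is bounded, $a$ is a pivot, and $\mathrm{rank}(\tau)<\rho$.

Replace $1_\tau$ by $g_\tau-g_\tau\chi$. For each pattern $\pi$ of $g_\tau$, split $\pi\chi$ according to the first pivot. This gives at most $\ell S$ terms $\varphi'\otimes1_b\otimes\pi'$, where $\varphi'$ is bounded and $\pi'$ is the part of $\pi$ to the right of the pivot $b$.

Hence $f$ is $\equiv_\rho$ to a linear combination whose coefficients have absolute sum at most $(\ell S+1)^2S^2N^D\le N^{D+2}$. Each term is $\pi$ or $\varphi\otimes1_a\otimes\pi$, where $\pi$ is a pattern of degree at most $D$, $\varphi$ is bounded, and $a$ is a pivot.

All strings of rank at most $\rho$ that end in $a$ have the state of $a$. Averaging $\varphi$ over them therefore gives a constant $\theta\in[-1,1]$ with
$$\kappa\otimes\varphi\otimes1_a\approx_\rho\theta\,\kappa\otimes\mathbf 1\otimes1_a .$$
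By Lemma 2(1) we may append $\pi$. Every term has now become a multiple of a pattern of degree at most $D+d$. This proves $\mathrm{One}(\rho,R)$ with $R=D+d+1$.

*Two-sided statement.* Choose $g\equiv_{\rho-1}f$ of order $D$. Then $f\equiv_\rho g+(f-g)\chi$. Split the last term according to the first pivot, and apply the mirror image of Lemma 2(3) to the segment before it. This gives $2N^D$ times a sum of at most $\ell S^3$ terms $1_\tau\otimes1_a\otimes F$ with $F$ bounded.

The one-sided statement and Lemma 2(2) give $1_a\otimes F\equiv_\rho1_a\otimes p$ with $p$ of order $R$. Their mirror images give $1_\tau\otimes1_a\equiv_\rho p'\otimes1_a$ with $p'$ of order $R$. By Lemma 2(1), the term is $\equiv_\rho p'\otimes1_a\otimes p$. In total, the degree is at most $2R+d$ and the norm is at most $N^{D+2R+1}$. So order $D+2R+d=3D+3d+2$ suffices. □

Soft constraints allow a direct argument.

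**Lemma 7.** *Suppose that all weights lie in $[N^{-c},N^c]$. Put $\mu(x)=\omega(\rtimes^dx)$. For every bounded $f$ on $\Sigma^t$, $t\le\ell$, there is a polynomial $p$ of order $(d+1)(1+d+6cd^2)$ such that $\mu\cdot(f-p)$ sums to zero over the strings of each state.*

*Proof.* Let $X_\beta\subseteq\Sigma^t$ be the set of strings with state $\beta$, and suppose that it is nonempty. For $x\in X_\beta$, mark the at most $d$ positions that contribute to $\mathrm{suf}(x)$. Move the marked symbols to the end, preserving their order. The result $x'$ ends in a string $u$ of length at most $d$, and both $u$ and $x'$ have state $\beta$.

Deleting or inserting one symbol removes or creates at most $\sum_j(2k_j-1)\le3d$ tier factors. Hence $\mu(x')\ge N^{-6cd^2}\mu(x)$. The map $x\mapsto x'$ is at most $(\ell+1)^d$-to-one, and there are at most $S$ choices of $u$. So for some $u$ of state $\beta$, the pattern $\pi_\beta=$ "ends in $u$" covers at least a $1/C$ fraction of the $\mu$-weight of $X_\beta$, where $C=S(\ell+1)^dN^{6cd^2}$. By Lemma 1(3), a string matching $\pi_\beta$ either lies in $X_\beta$ or has larger rank.

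Start with the remainder $f$ and treat the ranks $0,\dots,d$ in turn. For each $\beta$ of the current rank, subtract the multiple of $\pi_\beta$ that makes the weighted sum over $X_\beta$ zero. This affects no other state of the same or smaller rank. Each coefficient is at most $C$ times the largest absolute value of the remainder at the start of that round. The polynomial subtracted overall has degree at most $d$ and norm at most $(1+SC)^{d+1}$, and $1+SC\le N^{1+d+6cd^2}$. □

**Theorem 1 (Visibility).** *Let $G$ have depth $d$. Then $P_G$ is $r$-visible for the following values of $r$.*

1. *In all cases, $r=3^{d-1}H^{2d-1}$.*
2. *If $T_1=\Sigma$ has any width, and $T_2\supseteq\dots\supseteq T_m$ have width 2, then $r=O(d\,3^d)$.*
3. *If all weights lie in $[(n\ell)^{-c},(n\ell)^c]$, then $r=O((c+1)d^3)$.*
4. *If $G$ consists of $\Sigma$ and two arbitrary tiers, all of width 2, then $r=O(\log\ell)$.*

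*Proof.* Each hypothesis is preserved by reversal, so it suffices to prove Definition 4(a). By Lemma 1(2), $P_G(xy)$ is $\omega(\rtimes^dx)$ times a function of $y$ and the state of $\rtimes^dx$. Thus (a) follows from $\mathrm{One}(d,r)$ in the context $1_{\rtimes^d}$. It also follows from the conclusion of Lemma 7, which proves item 3.

For item 1, start from $\mathrm{Two}(0,0)$ and apply Lemma 5 at ranks $1,\dots,d-1$. This gives $\mathrm{Two}(d-1,(3H^2)^{d-1}-1)$. Then apply Lemma 4.

In item 2 every rank is local. Given a nonempty $x$, choose a symbol of $x$ that lies on the most tiers. A factor of length $\min\{|x|,k_1-1\}$ containing it has the rank of $x$. Apply Lemma 6 at every rank.

In item 4 we have $d=3$, and a string of rank 1 or 2 contains a single symbol of the same rank. Apply Lemma 6 twice and then Lemma 4. □

### 5.4 Algorithm

MTDIA is given the depth $d$ and an integer $r\ge1$ from Theorem 1. It sets
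$$B=N^r,\quad s=\Big\lceil\Big(\frac{3\ell nS}{\varepsilon\delta}\Big)^2\Big\rceil,\quad K=\Big\lceil\frac{12s\ell^2BS}{\varepsilon\delta}\Big\rceil,\quad\alpha=\frac1{80\ell B^2K^4}.$$

The examples are used only to build a table $M$ of estimated probabilities of the patterns on $\Sigma^\ell$ of degree at most $2r+1$. We extend $M$ linearly to polynomials. The table is *accurate* if $M(\mathbf 1)=1$ and every entry is within $\alpha$ of its true value.

For a prefix $x=\sigma_1\cdots\sigma_t$, the program $\mathrm{LP}(x)$ asks for polynomials $p_i$ on $\Sigma^i$ of degree at most $r$, for $1\le i\le t$. With $p_0=1$ and $z_i=M(p_i\otimes\mathbf 1)$, its constraints are
$$\|p_i\|\le2BKz_i,\tag{3}$$
$$\big|M(p_i\otimes\psi)-M(p_{i-1}\otimes1_{\sigma_i}\otimes\psi)\big|\le2\alpha BK(z_{i-1}+z_i),\tag{4}$$
for all $1\le i\le t$ and all patterns $\psi$ on $\Sigma^{\ell-i}$ of degree at most $r$. With auxiliary variables for absolute values, this is a linear program. The polynomial $p_i$ is meant to stand in for the prefix $\sigma_1\cdots\sigma_i$, which may never occur in the data.

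```
Data:   Σ, ℓ, d, r, ε, δ, η, η′; noisy examples
Result: a probabilistic finite automaton

function predict(x):
    Solve LP(x) deterministically; let t = |x|;
    if it is infeasible or z_t = 0 then return m_x = 0;
    Return m_x, where m_x(ψ) = M(p_t ⊗ ψ)/z_t for deg ψ ≤ r;

function main:
    Estimate M from the examples as in Lemma 8;
    Generate s words of length ℓ: after the prefix x, choose σ
        with probability proportional to
        max(0, m_x("the next symbol is σ")),
        or uniformly if all these values are 0;
    for t = 0,...,ℓ do
        Link generated prefixes x, x′ of length t
            if |m_x(ψ) − m_x′(ψ)| ≤ 2/K for all ψ;
        Make each connected component a node of level t;
    Give the transition (q,σ,q′) the fraction of generated
        words through q that continue by σ into q′;
    Return the automaton;
```

Algorithm 1: The Multi-Tier Distribution Inference Algorithm (MTDIA)

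### 5.5 Learning in polynomial and quasi-polynomial time

In this section $P=P_G$ is $r$-visible.

**Lemma 8.** *With $(B/\varepsilon\delta)^{O(1)}$ noisy examples and time, one can compute a table that is accurate with probability at least $1-\delta/3$.*

*Proof.* For a pattern $\pi$ of degree $h$ and a noisy example $w$, put
$$Y=\prod_{(i,a)\in\pi}\frac{[w_i=a]-\eta/n}{1-\eta}.$$
By independence of the substitutions, $\mathbb E Y=(1-\eta')\langle P,\pi\rangle+\eta'n^{-h}$. Also $|Y|\le(1-\eta)^{-h}$. Let $M(\pi)$ be the sample mean of $(Y-\eta'n^{-h})/(1-\eta')$. Hoeffding's inequality and a union bound over at most $N^{2r+1}$ patterns give the claim. □

For $x=\sigma_1\cdots\sigma_t$, write $x_i=\sigma_1\cdots\sigma_i$. For a function $v$ on strings, let $v^y(y')=v(yy')$. Call $x$ *typical* if $P(x)>0$ and the following hold for all $1\le i\le j\le t$.

- (T1) The prefixes of length $i$ with the state of $x_i$ have total probability at least $1/K$.
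- (T2) $P(x_i)\ge P(x_{i-1})/K$.
- (T3) For $y=\sigma_{i+1}\cdots\sigma_j$ and every $v\in V_i$, we have $\|v^y\|_1\le K\,\|v\|_1\,P(x_j)/P(x_i)$.

Prefixes of typical strings are typical. Condition (T3) covers every $v$ because the errors made by $\mathrm{LP}(x)$ may depend on all of $x$.

**Lemma 9.** *A word drawn from $P$ is typical with probability at least $1-3\ell^2S/K$.*

*Proof.* For each $i$, (T1) fails with probability at most $S/K$, and (T2) fails with probability at most $n/K$.

For (T3) we use Auerbach's lemma: a finite-dimensional normed space has a basis of unit vectors in which every coordinate of every $v$ has absolute value at most $\|v\|$. Take such a basis $(b_a)$ of $V_i$ with the norm $\|\cdot\|_1$, and put $e(y)=\sum_a\|b_a^y\|_1$ for $y\in\Sigma^{j-i}$. Then $\|v^y\|_1\le e(y)\|v\|_1$ for all $v\in V_i$, and $\sum_ye(y)\le S$. Given $x_i$, the strings $y$ of conditional probability less than $e(y)/K$ have total probability at most $S/K$. A union bound over $i$ and $j$ finishes the proof. □

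**Lemma 10.** *If $M$ is accurate and $x$ is typical, then $|m_x(\psi)-\langle P(\cdot\mid x),\psi\rangle|\le1/K$ for every pattern $\psi$ of degree at most $r$.*

*Proof.* *The program is feasible.* Let $f$ indicate the strings of length $i$ with the state of $x_i$, and let $\nu\ge1/K$ be their total probability. Then $P_f=\nu P(\cdot\mid x_i)$. Take the polynomial given by Definition 4(a) and multiply it by $P(x_i)/\nu$. This gives $p_i$ with $P_{p_i}=P_{x_i}$ and $\|p_i\|\le BK\,P(x_i)$.

Accuracy gives $|z_i-P(x_i)|\le\alpha\|p_i\|\le P(x_i)/2$, so (3) holds. The two quantities compared in (4) have the same true value. Their estimates differ by at most $\alpha(\|p_{i-1}\|+\|p_i\|)$, so (4) holds.

*Every solution is close to the truth.* Take any solution. By (3), all $z_i\ge0$. Put
$$Z=\max_{0\le i\le t}\frac{z_i}{P(x_i)},\qquad e_i=P_{p_i}-(P_{p_{i-1}})^{\sigma_i}\in V_i .$$
By (3), (4) and accuracy, $|\langle e_i,\psi\rangle|\le4\alpha BK(z_{i-1}+z_i)$ whenever $\deg\psi\le r$. By (T2), $z_{i-1}+z_i\le2KZ\,P(x_i)$. So (1) gives
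$$\|e_i\|_1\le8\alpha B^2K^2Z\,P(x_i).$$

The errors telescope:
$$P_{p_j}-P_{x_j}=\sum_{i=1}^je_i^{\sigma_{i+1}\cdots\sigma_j}.$$
By (T3), the right side has norm at most $8\ell\alpha B^2K^3Z\,P(x_j)$. Using $M$ in place of $P$ adds an error of at most $\alpha\|p_j\|\le2\alpha BKZ\,P(x_j)$. Therefore
$$\left|\frac{M(p_j\otimes\psi)}{P(x_j)}-\langle P(\cdot\mid x_j),\psi\rangle\right|\le10\ell\alpha B^2K^3Z=\frac Z{8K}.\tag{5}$$

Taking $\psi=\mathbf 1$ and maximizing over $j$ gives $Z\le1+Z/(8K)$, so $Z\le2$. Thus the error in (5) is at most $1/(4K)$. Divide the estimate for $\psi$ by the estimate for $\mathbf 1$, with $j=t$. The quotient is $m_x(\psi)$, and its error is at most $\frac{2/(4K)}{1-1/(4K)}\le1/K$. □

**Lemma 11.** *If $M$ is accurate, then with probability at least $1-2\delta/3$ the automaton has at most $(\ell+1)S$ nodes and its distribution $Q$ satisfies $\|P-Q\|_1\le2\varepsilon$.*

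*Proof.* After a typical prefix, Lemma 10 shows that the next generated symbol is within total variation $n/K$ of its true distribution. Couple each generated word with a word from $P$, one symbol at a time. By Lemma 9, except with probability $4s\ell^2S/K\le\delta/3$, the generated words coincide with $s$ independent words from $P$ and are all typical.

Among these independent words, let $\hat\nu_t(\beta)$ be the fraction with state $\beta$ after $t$ symbols. Let $\hat\nu_t(\beta,\sigma)$ be the fraction that have this state and continue with $\sigma$. Let $P_t(\sigma\mid\beta)$ be the true continuation probability. Put
$$J_t=\sum_{\beta,\sigma}\big|\hat\nu_t(\beta)P_t(\sigma\mid\beta)-\hat\nu_t(\beta,\sigma)\big|.$$
Each difference is an average of $s$ independent variables with mean zero and absolute value at most 1. So $\mathbb EJ_t\le nS/\sqrt s$. By Markov's inequality, $\sum_{t<\ell}J_t\le\varepsilon$ except with probability $\delta/3$. Assume that neither failure occurs.

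By Lemma 10, prefixes of the same length and state are linked, so each level has at most $S$ nodes. By Lemma 10 and (1), linked prefixes satisfy $\|P(\cdot\mid x)-P(\cdot\mid x')\|_1\le4B/K$. Since there are at most $S$ states, any two prefixes in one node are at distance at most $\Delta=4BS/K$.

For each node $q$, choose a member $x$ and put $F_q=P(\cdot\mid x)$. Let $Q_t$ be the distribution obtained by running the automaton for $t$ steps and then drawing the rest of the word from $F_q$, where $q$ is the node reached. Then $Q_0=P$ and $Q_\ell=Q$. By induction on the level, the automaton reaches each node with probability equal to the fraction of generated words through it. Hence
$$\|Q_t-Q_{t+1}\|_1\le\sum_{q\text{ of level }t}\Big\|\frac1s\sum_{w\text{ through }q}\big(F_q-1_{\sigma(w)}\otimes F_{q'(w)}\big)\Big\|_1,$$
where $\sigma(w)$ and $q'(w)$ are the next symbol and the next node of $w$.

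In each summand, replace $F_q$ and $F_{q'(w)}$ by the true conditional distributions after the corresponding prefixes of $w$. This costs at most $2\Delta$ in total. Then group the words by state and use
$$P(\cdot\mid x)=\sum_\sigma P_t(\sigma\mid\mathrm{suf}(x))\,1_\sigma\otimes P(\cdot\mid x\sigma).$$
What remains is at most $J_t$. Therefore $\|P-Q\|_1\le2\ell\Delta+\varepsilon\le2\varepsilon$. □

**Theorem 2 (Main result).** *Fix $d$ and the noise rates. From noisy positive examples, MTDIA learns the distribution of every weighted multi-tier grammar of depth $d$, and returns an automaton with at most $(\ell+1)(n+1)^d$ states. Its time and data are polynomial in $1/\varepsilon$ and $1/\delta$, and depend on $n$ and $\ell$ as follows.*

1. *For arbitrary tiers and weights, they are $(n\ell)^{O(\log^{2d-1}\ell)}$.*
2. *For a local tier of any width together with nested tiers of width 2, and arbitrary weights, they are polynomial.*
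3. *For arbitrary tiers with weights in $[(n\ell)^{-c},(n\ell)^c]$, where $c$ is fixed, they are polynomial.*
4. *For a local tier and two arbitrary tiers, all of width 2, and arbitrary weights, they are $(n\ell)^{O(\log\ell)}$.*

*Proof.* Take $r$ from Theorem 1. Lemmas 8 and 11 give correctness. The algorithm solves at most $s(\ell+1)$ linear programs, each of bit size $(B/\varepsilon\delta)^{O(1)}$, and compares their outputs in pairs. Finally, $B=N^r=(n\ell)^{O(dr)}$. □

For categorical grammars, this also gives an approximation to the language itself.

**Corollary 1.** *Let $L$ be the nonempty set of words of length $\ell$ in an intersection of a fixed number of TSL$_k$ languages, with $k$ fixed. From noisy uniform examples of $L$, and within the bounds of Theorem 2, one can find a polynomial-time membership test that errs on at most $8\varepsilon|L|$ strings of $\Sigma^\ell$, with probability at least $1-\delta-6\varepsilon$.*

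*Proof.* Let $P$ be uniform on $L$, put $U=1/|L|$, and suppose that $\|P-Q\|_1\le2\varepsilon$. Any $w$ with $Q(w)\notin[U/2,3U/2]$ has $Q(w)\le3|Q(w)-P(w)|$. So a word $w_0$ drawn from $Q$ has $Q(w_0)$ in this interval except with probability $6\varepsilon$. Accept $w$ when $Q(w)\ge Q(w_0)/2$. Each misclassified string contributes at least $U/4$ to $\|P-Q\|_1$. □

## 6 Discussion

Item 2 of Theorem 2 covers one long-distance tier masked by local constraints, the situation in which the algorithm of Jardine and Heinz (2016) was reported to fail. Proposition 1 shows that no algorithm handles this class with polynomial characteristic samples, yet polynomially many random words suffice to approximate it. Item 4 covers the tier structure of Yaka. Theorem 1 also supports the proposal of Gouskova and Gallagher (2020) that nonlocal constraints leave traces in tier-free statistics, provided that those statistics may skip positions.

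The results have limits. The general bound is quasi-polynomial, and we do not know whether polynomial time is possible for crossing tiers with hard constraints. The exponents are large, and we make no claim that MTDIA is practical as written. The noise rates must be known, and a constant fraction of adversarial errors is not covered. Finally, the output does not name the tiers. Proposition 3 makes this hard to avoid with two nonlocal tiers, but leaves open the case of one.

## 7 Conclusion

For any fixed number of tiers of fixed width, the distribution of a weighted multi-tier grammar can be reconstructed from approximate frequencies of patterns of polylogarithmic degree. It can therefore be learned from noisy positive data in quasi-polynomial time, and in polynomial time when the constraints are soft or the nonlocal tiers are nested and of width 2. Exceptions, local constraints and overlapping tiers do not force a learner to search through the possible tiers.
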